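# Minimal Recurrent Memory Is Computable with Two Codes or Unboundedly Many, and for No Codebook in Between

Claude

*Autonomous unpublished manuscript*

## Abstract

How does the least memory rate needed to imitate an expert depend on the size of the codebook? Li et al. (2026) define minimal recurrent behavioral memory over unrestricted state spaces and measure it with policies that have a fixed number $K$ of codes. We compare the two for the long-run rate of a stationary expert in a finite POMDP. Without a restriction on $K$, the minimum is approached by finite, eventually periodic realizations, and an algorithm computes it to any precision. No transitivity, ergodicity, or reset assumption is needed. Fixing the codebook destroys computability: for each $K\ge3$, no algorithm distinguishes a minimum of zero from one of at least $\log_2(K-1)-\epsilon$ bits. This holds even when $K$ codes are known to reproduce the expert and $K+1$ codes are known to do so at rate zero. With two codes the minimum is computable again, which completes the classification.

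## 1 Introduction

A discrete recurrent memory has both a rate and a codebook, and this prompts two questions. *Can one finite codebook come close to the minimal rate however long the episode lasts? Can the best rate of a given codebook be certified?*

Suppose a robot reads a label listing the color, shape, and material of a part. Later it must choose between that part and one that differs in all three attributes. Remembering any one attribute is enough, so the robot has a choice of memories. When such choices recur, each affects which codes are common later, and hence the later rate.

Li et al. (2026) show that these choices do not matter when their compatibility relation is transitive, because one class variable then minimizes the rate at every step. In general they obtain a finite-horizon search over closed compatible state assignments, and leave its complexity open. That search gives no codebook size valid for all horizons, and does not say when a horizon is long enough to represent continued operation.

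We answer the first question positively for every finite task. The answer to the second is negative from three codes onward. For the sixteen codes that Li et al. use by default, no algorithm can distinguish a long-run requirement of $0$ bits from one of at least $3.9$ bits. The unrestricted problem has the larger search space, yet it is the one that can be solved. The reason is that an unrestricted policy can store any finite prefix at no long-run cost, whereas a fixed codebook must also survive the prefix.

## 2 Long-run behavioral memory

A **task** is a finite POMDP together with a stationary expert $\pi_E(\cdot\mid S_t)$, with all probabilities rational. The observation $O_t$ is a function of the state $S_t$. We keep assumption (A2) of Li et al.: the history $H_t=(O_{1:t},A_{1:t-1})$ determines the expert's action law at every step. Distributions are taken under the expert, and logarithms are binary.

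**Definition 1 (Rate under a codebook).** A *$K$-code realization* has a fixed $C_0$, deterministic updates $C_t=F_t(C_{t-1},O_t,A_{t-1})$ into a set of size $K$, and a head $\hat\pi_t(\cdot\mid O_t,C_t)$ that almost surely equals the expert's action law. The head, like the update, may depend on $t$. For $K\in\{1,2,\dots,\infty\}$, set

$$
V_K(T)=\min\sum_{t=1}^{T}H(C_t\mid O_t),\qquad \bar R_K=\limsup_{T\to\infty}\frac{V_K(T)}{T}.
$$

The minimum is over $K$-code realizations on horizon $T$, and is $+\infty$ if there are none.

Thus $V_K(T)/T$ is the best zero-distortion value of the rate penalty used by Li et al., with an exact prior at each step. We call $\bar R_K$ *computable* if an algorithm, given a task and a rational $\epsilon>0$, returns it within $\epsilon$ or correctly reports that it is infinite.

Theorems 1–3 together give the main result:

$$
\boxed{\ \bar R_K\text{ is computable if and only if }K\in\{1,2,\infty\}.\ }
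$$

## 3 Do finite codebooks approach the minimal rate?

**Why a good block cannot simply be repeated.** Forgetting can be irreversible. A realization that is cheap over one block may discard the information that made it cheap. Even a tiny probability of doing so in each block can accumulate to one.

**Theorem 1 (Unrestricted codebook).** For every task:

1. $V_\infty(T)/T$ converges.
2. For each $\epsilon>0$, some eventually periodic realization with finitely many codes has zero distortion at all steps and long-run rate at most $\bar R_\infty+\epsilon$. In particular, $\bar R_K\downarrow\bar R_\infty$.
3. An algorithm finds such a realization, together with a lower bound on $\bar R_\infty$ within $\epsilon$ of its rate.

*Proof idea.* Revealing the hidden state at the start of a block gives a computable lower bound. To match the best such bound, we measure irreversible forgetting by a bounded potential that cannot decrease. In a stationary limit of optimal blocks the potential is constant, so all forgetting there is reversible. A finite machine that permits only reversible forgetting can replay this limit indefinitely. Appendix A gives the proof.

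## 4 Can the rate of a given codebook be certified?

Whether $K$ codes suffice for zero distortion on every horizon is decidable (Appendix C). Their best rate behaves differently.

**Theorem 2 (Three or more codes).** Fix a finite $K\ge3$ and $0<\epsilon<1$. No algorithm distinguishes tasks with

$$
\bar R_K=0\qquad\text{from tasks with}\qquad \bar R_K\ge\log(K-1)-\epsilon .
$$

This holds even for tasks with a deterministic expert, action-independent dynamics, a $K$-code realization on every horizon, and $\bar R_{K+1}=0$.

*Proof idea.* Rare questions like the one about the part label force the policy to select one attribute per round. Further questions make this selection dictate its whole update. The sequence of selections then becomes the input word of a probabilistic automaton. An accepted word can concentrate the code distribution. If no word is accepted, the distribution always stays spread over nearly $K-1$ codes or more. Appendix B gives the proof.

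**Corollary 1 (Codebook selection).** Some codebook size $K$ with $\bar R_K\le\bar R_\infty+\frac12$ can be computed from the task. The least such size cannot.

Indeed, the first claim is Theorem 1. For the second, take $K=3$ and $\epsilon=\frac14$ in Theorem 2.

**Theorem 3 (At most two codes).** $\bar R_1$ and $\bar R_2$ are computable.

*Proof idea.* A stretch of binary updates either relabels the bit consistently or erases a definite fraction of its influence. A finite automaton can therefore track the code distribution uniformly in time (Appendix C).

## 5 Related minimization problems

**State count and entropy.** Causal states minimize state entropy among predictive representations (Shalizi and Crutchfield, 2001). Reducing incompletely specified machines is NP-hard (Pfleeger, 1973). So is minimum-entropy coloring, which can require more colors than the chromatic number (Cardinal et al., 2008). Those two problems, like that of Li et al., are finite searches. Akshay et al. (2026) prove NP-hardness, under randomized reductions, of approximating the least peak state entropy of an MDP. We know of no earlier computability result, positive or negative, for $\bar R_K$ on general tasks.

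**Long-run control.** Long-run POMDP values cannot be approximated (Madani et al., 2003). In Theorem 2, by contrast, nothing controls the environment and all admissible policies behave identically. The closest predecessor of Theorem 1 is Chatterjee et al. (2022), who show that finite-memory strategies are near-optimal for long-run rewards. That yields approximation from one side. Here the cost is the entropy of the memory itself, so added memory is not free, and we obtain approximation from both sides.

**Borrowed techniques.** We adapt the invariant-measure method of Venel and Ziliotto (2016) and the support tracking of Chatterjee et al. Revealing a hidden state for a lower bound follows Birch (1962). Amplification by rare trials comes from Freivalds (1981) and Gimbert and Oualhadj (2010). Equation (3) is inspired by Kontsevich's observation on the order of polynomials near a common zero (Ghys, 2013).

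## 6 Scope and conclusion

Theorem 1 gives no explicit bound on running time or codebook size. We do not know whether a finite codebook always attains $\bar R_\infty$ exactly. Theorem 2 uses unbounded horizons and time-dependent updates, and does not explain training failures on short transitive tasks.

Within this model the classification is complete. The unrestricted long-run rate admits arbitrarily tight certificates on every finite task. No such procedure exists for any fixed codebook of three or more codes.

---

**Guide.** Appendices A, B, and C prove Theorems 1, 2, and 3. They share only the following conventions.

**Conventions.** Append the previous action to the state. Then $S_t$ is a homogeneous Markov chain on a set $\mathcal S$ of $n$ states, with matrix $P$, and the *input* $U_t=(A_{t-1},O_t)$ is a function of $S_t$. Distances between laws are in total variation.

## A The unrestricted codebook

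### A.1 Safe sets and lower bounds

For $B\subseteq\mathcal S$ and an input $u$, let $Bu$ be the set of states with input $u$ that can follow a state of $B$. Extend this notation to words. Call $B$ *safe* if, for every word $w$ including the empty one, all states of $Bw$ have the same observation and expert action law. Images of safe sets are safe. The support $B_t^*$ of $S_t$ given $H_t$ satisfies $B^*_{t+1}=B_t^*U_{t+1}$ and is safe by (A2).

For a realization on horizon $N$ and $t\le N-n^2$, the support of $S_t$ given $(O_t,C_t)$ is also safe. Otherwise two of its states reach conflicting states along a common word. A shortest such word has length below $n^2$, and the realization acts identically on both paths.

A *tag* is a pair $Z=(B,Y)$ of subsets of $\mathcal S$ with $B$ safe. Images and inclusions are componentwise, and $|Z|=|B|+|Y|$. To *coast* is to update $Z\mapsto ZU_t$. Under coasting, the state and tag form a finite Markov chain. Let $p$ be a common multiple of the periods of its recurrent classes. Along $t\equiv1\pmod p$, the law of $(S_t,B_t^*)$ converges to a computable rational law $\nu^*$.

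A *plan* consists of a law for $(S_0,C_0)$ with countably many codes, updates $C_t=F_t(C_{t-1},U_t)$, and safe sets $B_t(c)$ such that, almost surely,

$$
S_0\in B_0(C_0),\qquad B_{t-1}(C_{t-1})U_t\subseteq B_t(C_t).\tag{1}
$$

Then $S_t\in B_t(C_t)$, so the code determines the observation. The plan is *informed* if $C_0=(S_0,B)$ has law $\nu^*$ and $B_0(C_0)=B$.

Let $W_T$ be the least cost $\sum_{t=1}^TH(C_t\mid O_t)$ of an informed plan. It is computable by finite search, and tracking $BU_{1:t}$ gives $W_T\le nT$. Put

$$
r=\sup_{T\in\{p,2p,\dots\}}W_T/T .
$$

**Lemma 1.** $\liminf_N V_\infty(N)/N\ge r$.

*Proof.* Fix a multiple $T$ of $p$. Take any realization on horizon $N$, append the observation to its code, and let $B_t(c)$ be the conditional support of $S_t$. Consider a block starting at $t_0\equiv1\pmod p$ with $t_0+T\le N-n^2$, and put $X=(S_{t_0},B^*_{t_0})$.

Given $X$, the code $C_{t_0}$ is independent of the future. We may therefore generate it from $X$ and an independent seed, and conditioning on the seed cannot increase the block's cost. Also $B^*_{t_0}\subseteq B_{t_0}(C_{t_0})$. For large $t_0$, the law of $X$ charges every point that $\nu^*$ charges, so each seed defines an informed plan.

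Its codes are functions of $X$ and $T$ inputs. These range over a fixed finite set, and their law converges to the one induced by $\nu^*$. The block thus costs at least $W_T-o(1)$ as $t_0\to\infty$, uniformly over realizations. Sum over consecutive blocks. ∎

### A.2 A plan that forgets reversibly

Define the potential

$$
\rho(s,Z)=\lim_{k\to\infty}\frac1k\sum_{j=1}^k\mathbb E\big[\,|ZU_{1:j}|\ \big|\ S_0=s\big]\in[0,2n].
$$

The limit exists because the coasting chain is finite, and $\rho$ is a martingale under coasting. Coasting also preserves inclusion, so for $Z\subseteq Z'$,

$$
\rho(s,Z')-\rho(s,Z)\ \ge\ \Pr\big(ZU_{1:j}\ne Z'U_{1:j}\text{ for all }j\mid S_0=s\big).\tag{2}
$$

Replacing $Z=(B,Y)$ by $Z'$ is *harmless* if $Z\subseteq Z'$ and $\rho(s,Z')=\rho(s,Z)$ for every $s\in Y$.

**Lemma 2 (Reference plan).** There is an infinite plan with codes in $\mathbb N$ and the following properties. Write $\mu_t$ for the law of $(S_t,C_t)$, and set $Y_t(c)=\{s:\mu_t(s,c)>0\}$ and $Z_t(c)=(B_t(c),Y_t(c))$.

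- (i) $\lim_T\frac1T\sum_{t=1}^T H(C_t\mid O_t)\le r$.
- (ii) For $t'<t$, replacing $Z_{t'}(C_{t'})U_{t'+1:t}$ by $Z_t(C_t)$ is almost surely harmless.
- (iii) There are informed plans and times $\tau_i\to\infty$ at which their laws of $(S,C)$ converge to $\mu_0$, and their safe sets converge to $B_0(c)$ for each $c$.

*Proof.* For each multiple $N$ of $p$, take an informed plan attaining $W_N$. At each step, number its codes by decreasing probability. Code $c$ then has probability at most $1/c$, so

$$
\mathbb E\log C_t\le H(C_t)\le H(C_t\mid O_t)+\log n .
$$

Regard $z_t=(\mu_t,B_t,F_{t+1})$ as a point of a compact metrizable space. Here $\mu_t$ is a law on $\mathcal S\times(\mathbb N\cup\{\infty\})$ with the weak topology. The maps $B_t$ and $F_{t+1}$ are extended arbitrarily to unused codes and carry the pointwise topology, with $\infty$ allowed as a value of $F_{t+1}$.

Pad the sequence beyond the horizon, and draw an integer $\tau$ uniformly from $[\sqrt N,N-\sqrt N]$. Let $\mathbb Q$ be a subsequential limit of the laws of $(z_{\tau+t})_{t\ge0}$. It is shift-invariant. Both $\mathbb E\log C$ and $H(C\mid O)=H(C,O)-H(O)$ are nonnegative lower semicontinuous functions of $\mu$. Their means under $\mathbb Q$ are therefore at most $r+\log n$ and $r$. In particular, almost surely no $\mu_t$ charges $\infty$.

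Any such point in the support of $\mathbb Q$ is a limit of shifted plans with $N\to\infty$, and their laws at each step converge in total variation. Suppose $\mu_t(s,c)P(s,s')>0$. In the approximating plans, the corresponding successor code has probability bounded below. Its index is thus bounded, and so eventually constant. Hence (1) passes to the limit, and $\mu_{t+1}$ dominates the one-step image of $\mu_t$. Both have mass one, so they are equal. The point is therefore a plan satisfying (iii).

By (1) and the definition of $Y_t$, we have $Z_{t-1}(C_{t-1})U_t\subseteq Z_t(C_t)$. Hence $\Psi_t=\mathbb E\rho(S_t,Z_t(C_t))$ is nondecreasing. It is a fixed bounded Borel function of $z_t$, so shift invariance makes it constant in $t$, $\mathbb Q$-almost surely.

For such a plan, put $Z=Z_{t'}(C_{t'})U_{t'+1:t}$. Then $Z\subseteq Z_t(C_t)$ and $\mathbb E\rho(S_t,Z)=\Psi_{t'}=\Psi_t$. It follows that $\rho(S_t,Z)=\rho(S_t,Z_t(C_t))$ almost surely. Both tags are determined by $(C_{t'},U_{t'+1:t})$. Given these variables, the support of $S_t$ is exactly the second component of $Z$. This proves (ii).

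Finally, Birkhoff's theorem gives (i) with positive $\mathbb Q$-probability. ∎

Fix this reference plan and write $X_t=Z_0(C_0)U_{1:t}$.

### A.3 Replaying the plan with finitely many codes

**Lemma 3 (Guessing).** Let $X$ and $C$ be countably valued variables, jointly distributed with $U_{1:\infty}$. Draw $\tilde C$ from the law of $C$ given $(X,U_{1:k})$, using fresh randomness. As $k\to\infty$, the law of $(X,\tilde C,U_{1:\infty})$ tends to that of $(X,C,U_{1:\infty})$.

*Proof.* Their distance is the expected distance between the laws of $C$ given $(X,U_{1:k})$ and given $(X,U_{1:\infty})$. It tends to zero by martingale convergence and Scheffé's lemma. ∎

**Lemma 4 (Periodic machine).** For each $\epsilon>0$ there is a deterministic finite-state machine with periodic updates that can start from any tag and satisfies the following.

- Each state carries a tag, which always contains the image of the preceding tag.
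- If the initial state and tag have the law of $(S_0,X_0)$, its long-run rate is at most $r+\epsilon$.

*Proof.* Let $\eta=\min(\epsilon/6,1/2)$, $\kappa=2n+\log(1/\eta)$, and $M=\kappa(r+1)/\eta$. Put $M'=M+\kappa+1$ and $\delta=\eta/(M'(1+n4^n))$. We choose large $L$, $k$, and $T$ in that order, with $L$ and $T$ multiples of $p$. For a reference code $c$ of positive probability, let $\ell_t(c)=-\log\Pr(C_t=c\mid O_t=o)$, where $o$ is the observation it determines.

*Construction.* Each block of $T$ steps starts from a tag and has three phases.

1. Coast for $L$ steps, reaching a tag $x$.
2. Store $x$ and the next $k$ inputs, while the tag continues to coast. Guess $C_L$ from its reference law given $(X_L,U_{L+1:L+k})$. If the stored record has reference probability zero, coast to the end of the block.
3. At each remaining step $t$, compute the code $c$ that the reference updates produce from the guess. Check that $c$ has positive reference probability and that replacing the coasted tag by $Z_t(c)$ is harmless. Then abort with probability $\min\{1,\ell_t(c)/(MT)\}$. On a failed check or an abort, coast to the end of the block. Otherwise keep only $c$, with tag $Z_t(c)$.

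The randomness is a seed $\omega$, consisting of a table of guesses and $T$ uniform thresholds. Every block uses the same seed. For fixed $\omega$, the state is a function of the block's initial tag and inputs, so the machine is finite and periodic.

*Errors do not accumulate.* Fix any seed. Let $\hat Z_t$ be the machine's tag, and compare it with $X_t$, obtained by coasting from the same initial tag. We have $X_t\subseteq\hat Z_t$, and the second component of every tag contains the true state. Each replacement is harmless, so it preserves $\rho(S_t,\cdot)$. Thus $\mathbb E\rho(S_t,\hat Z_t)=\mathbb E\rho(S_t,X_t)$, and the two potentials agree almost surely.

By (2), coasting from the start of any block would merge the two tags almost surely. There are finitely many triples of a state and two tags. For large $L$, phase 1 therefore merges them with probability at least $1-\delta/2$. The laws of $(S_t,X_t)$ also converge along multiples of $p$. So, for large $L$, the state and tag after phase 1 have law within $\delta$ of the law $\nu_L$ of $(S_L,X_L)$. This holds in every block and for every seed.

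*Charges.* In phase 3, charge $\ell_t(c)-\log(1-\eta)$ for holding code $c$, and $\kappa$ for holding a coasting tag. These lengths satisfy Kraft's inequality for each observation. Their expectation therefore bounds the conditional entropy of the machine's state.

Fix the tag, guess, and inputs, and average over the thresholds. Whenever a code is entered, $\ell_t(c)$ equals $MT$ times the abort probability at that step. At most one abort occurs, so the expected sum of these lengths is at most $MT$. The expected total charge is thus at most $M'T$ on *every* input sequence.

Now suppose the tag, guess, and inputs have the reference law of $(X_L,C_L,U_{L+1:\infty})$. By (ii), no check fails. By (i), for large $T$ the abort probability is at most $(r+1)/M=\eta/\kappa$. Since $-\log(1-\eta)\le2\eta$, the expected charge is at most $(r+4\eta)T$.

*Fixing the seed.* Let $\Lambda_\omega(s,x)$ be the expected charge given state $s$ and tag $x$ after phase 1. Choose $k$ so that the error in Lemma 3 for $(X_L,C_L)$ is at most $\delta$. Then

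$$
\mathbb E_\omega\,\nu_L(\Lambda_\omega)\le(r+4\eta+\delta M')T .
$$

The expected charge of every block is at most $\nu_L(\Lambda_\omega)+\delta\sum_{s,x}\Lambda_\omega(s,x)$. This quantity has mean at most $(r+5\eta)T$ over $\omega$, so some seed meets that bound. Phases 1 and 2 cost at most $(L+k)(2n+k\log n)$, which is below $\eta T$ for large $T$. ∎

### A.4 Proof of Theorem 1

Fix the machine of Lemma 4. We must start it from nearly the right law. Choose an informed plan and a time $\tau$ from Lemma 2(iii), write $B'_\tau$ for its safe sets, and choose $t_0\equiv1\pmod p$.

Store the entire history until time $t_0+\tau$. Guess $S_{t_0}$ from $B^*_{t_0}$ and the last $\tau$ inputs, using the conditional law induced by $\nu^*$. Run the informed plan on these inputs from the guess, obtaining a code $c$. Start the periodic machine from the tag $(B'_\tau(c),Y_0(c))$. If this tag is undefined or its first component does not contain $B^*_{t_0+\tau}$, use $(B^*_{t_0+\tau},B^*_{t_0+\tau})$ instead.

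From then on, the first component of the tag is a safe set containing the true state. Reading the action law from it gives zero distortion.

The exceptional case never occurs in the informed plan itself. By convergence to $\nu^*$, Lemma 3, and Lemma 2(iii), large $t_0$ and $\tau$ bring the joint law of the starting tag and all later inputs arbitrarily close to that in Lemma 4. The machine's finite state set was fixed beforehand, so we can make every later conditional entropy differ by at most $\epsilon$. The prefix has no long-run cost.

There are finitely many tables of guesses for the prefix. Each gives an eventually periodic finite realization, whose average rate converges. Conditioning on the table cannot increase entropy, so one has rate at most $r+2\epsilon$. With Lemma 1, this proves that $V_\infty(T)/T\to r$, and gives parts 1 and 2.

For part 3, enumerate the eventually periodic finite realizations whose heads output expert action laws. Each candidate induces a finite rational Markov chain. Zero distortion is decidable by reachability, and the long-run rate is computable from the chain's limiting cycle of laws. In parallel, compute $W_T/T$ for $T=p,2p,\dots$. The best upper and lower bounds both converge to $r$. Stop when they are certified to differ by less than $\epsilon$. ∎

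## B Three or more codes

Write $[K]=\{0,\dots,K-1\}$. We use two published results.

**Product colorings** (Greenwell and Lovász, 1974). Let $K\ge3$ and let $\Sigma$ be finite and nonempty. Suppose $\chi:[K]^\Sigma\to[K]$ separates every two vectors that differ in all coordinates. Then $\chi(v)=\sigma(v_a)$ for some coordinate $a$ and permutation $\sigma$.

**Emptiness** (due to Nasu and Honda and to Condon and Lipton; see Rote, 2024, Theorem 1). Given a probabilistic finite automaton with rational transitions, a nonaccepting start state, and acceptance probabilities $\alpha(w)$, it is undecidable whether $\alpha(w)>\frac12$ for some word $w$.

### B.1 Forcing the updates

A *switched register* consists of a finite rational Markov chain of events $E_1,E_2,\dots$, a value $R_0\in[K]$ determined by $E_1$, a finite alphabet $\Sigma$, and nonconstant maps $f_{a,e}:[K]\to[K]$. An infinite word $\mathbf a$ defines $R_i=f_{a_i,E_i}(R_{i-1})$.

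**Lemma 5.** From a switched register and an integer $L\ge1$, one can construct a task with the side conditions of Theorem 2 such that

$$
\Big(\frac{L}{L+1}\Big)^2\inf_{\mathbf a,\,i}H(R_i)\ \le\ \bar R_K\ \le\ \inf_{\mathbf a}\limsup_{i}H(R_i).
$$

*Proof.* Each round $i=0,1,\dots$ shows one signal followed by $L$ blanks. A *cue* is a vector in $[K]^\Sigma$, and $\mathbf c$ denotes the constant vector with value $c$.

With probability $L/(L+1)$ the task takes its main branch, whose signals are the constant cue with value $R_0$ and then $E_1,E_2,\dots$. Otherwise it signals "idle" for a geometric number of rounds, possibly zero. It then performs one audit, chosen uniformly from the finite list below, and afterwards shows "end" at every step.

| Audit | Successive signals | Expert's answer |
|---|---|---|
| pair | cue $v$; unordered pair $\{v,v'\}$, where $v'$ differs from $v$ in every coordinate | $v$ |
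| yes | cue $\mathbf c$; question "$c$?" | yes |
| no | cue $v$; event $e$; question "$c$?", where $c\ne f_{a,e}(v_a)$ for all $a$ | no |

The expert answers at an audit's last signal and waits at all other steps.

*Upper bounds.* Fix $\mathbf a$. In round $i$, let a cue $v$ write $v_{a_{i+1}}$ and let an event $e$ apply $f_{a_i,e}$. Let "end" write $0$, and leave the code unchanged otherwise. This answers all audits, which also verifies (A2). On the main branch the code is $R_i$. The probability of an unfinished side branch tends to zero, so $H(C_t\mid O_t)\le H(R_i)+o(1)$ in round $i$.

With one extra code, let every event write that code, and let it answer "no". All audits are still answered, and the main branch has a constant code from round 1 onward. Hence $\bar R_{K+1}=0$.

*Lower bound.* Take any $K$-code realization and disregard the last three rounds of its horizon. Let $\chi_i(v)$ be its code at the end of round $i$, after $i$ idle rounds and the cue $v$. The pair audits and the product-coloring theorem give $\chi_i(v)=\sigma_i(v_{a_{i+1}})$ for some letter $a_{i+1}$ and permutation $\sigma_i$.

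Let $G_{i,e}$ be the composite update over round $i$ with signal $e$. Fix $x\in[K]$ and $c\ne f_{a_i,e}(x)$. Since the maps are nonconstant, some $v$ has $v_{a_i}=x$ and $f_{a,e}(v_a)\ne c$ for all $a$. The corresponding no audit begun in round $i-1$ and the yes audit begun in round $i$ both ask "$c$?" in round $i+1$. Thus $G_{i,e}(\sigma_{i-1}(x))\ne\sigma_i(c)$. Letting $c$ vary gives

$$
G_{i,e}\circ\sigma_{i-1}=\sigma_i\circ f_{a_i,e}.
$$

By induction, the main branch ends round $i$ with code $\sigma_i(R_i)$. Its code at each blank of that round determines this final code. Conditioning on the branch gives $H(C_t\mid O_t)\ge\frac L{L+1}H(R_i)$ at each of the $L$ blanks. ∎

### B.2 A register with an undecidable gap

Take a probabilistic automaton with at least two states, and put $y(w)=\frac12-\alpha(w)$. Let $m$ be a large multiple of $K-1$.

**Types and roles.** The register has a fixed *type* $j$, uniform on $\{1,\dots,m\}$, and a *role* in $[K]$, initially $0$. Role $0$ is idle, role $1$ is on trial, and higher roles are committed. Type $j$ stores role $1$ as value $K-1$. It stores roles $0,2,3,\dots,K-1$ as $j,j+1,\dots,j+K-2$ modulo $K-1$, respectively. For $b\ne1$, let $J_b$ be the set of types that store role $b$ as value $0$. These sets partition the types.

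**Test probabilities.** For $b\ge2$, let $d_{i,b}=2i-1$ if $i\in J_b$, and $d_{i,b}=2i$ otherwise. Define

$$
p_{j,b}(w)=\frac12+\frac12\sum_{1\le i<j}y(w)^{d_{i,b}}\ \in(0,1).\tag{3}
$$

If $y(w)\ge0$, this is nondecreasing in $j$. Suppose instead that $y(w)<0$. The exponents increase strictly and $|y(w)|\le\frac12$. For $j<j'$, the difference $p_{j',b}(w)-p_{j,b}(w)$ therefore has the sign of its first term, which is negative exactly when $j\in J_b$. Considering both orders of two types gives

$$
p_{j,b}(w)>p_{j',b}(w)\qquad\text{for all }j\in J_b,\ j'\notin J_b.\tag{4}
$$

To realize (3), take $2m$ independent copies of the automaton. Their product has a state set $Q$ with $|Q|\ge K$, a start state $q_0$, and transitions $\operatorname{next}(q,a,\xi)$ driven by a coin $\xi$. Define $g_{j,b}(q)\in(0,1)$ by replacing each power $y(w)^d$ in (3) with

$$
\prod_{l\le d}\Big(\tfrac12-\mathbf 1[\text{copy }l\text{ accepts in }q]\Big).
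$$

By independence, the mean of $g_{j,b}$ after reading $w$ is $p_{j,b}(w)$.

**Events and letters.** Set $E_i=(j,Q_{i-1},Q_i,\xi_i)$. The $Q_i$ are independent and uniform on $Q$. The $\xi_i$ are further independent variables, uniform on a finite set fine enough for all the rational probabilities above. Letters act as follows, leaving unmentioned roles fixed.

| Letter | Effect in round $i$ |
|---|---|
| start | Roles $0$ and $1$ become $1$ if $Q_i=q_0$, and $0$ otherwise. |
| automaton letter $a$ | Role $1$ falls to $0$ unless $Q_i=\operatorname{next}(Q_{i-1},a,\xi_i)$. |
| $\text{test}_b$, $b\ge2$ | Role $1$ falls to $0$ unless $Q_i=q_0$ and $\xi_i$ passes a check of probability $g_{j,b}(Q_{i-1})$. |
| commit | Role $1$ becomes $2$. |
| shift | Role $1$ becomes $0$, and each role $b\ge2$ becomes $\min(b+1,K-1)$. |

Every map fixes role $K-1\ge2$ and sends role $0$ into $\{0,1\}$, so it is nonconstant.

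A *trial* is a start letter together with the maximal following run of automaton letters and tests. It *passes* if all its checks hold. Distinct trials use disjoint random variables, so they are independent given $j$. Suppose a trial has length $\lambda$, and its tests $b_1,\dots,b_h$ follow the automaton words $w_1,\dots,w_h$. It passes with probability

$$
|Q|^{-\lambda}\prod_{l=1}^h p_{j,b_l}(w_l).\tag{5}
$$

### B.3 Proof of Theorem 2

**Some word is accepted.** Fix $w$ with $y(w)<0$. For $b=K-1,\dots,2$ in turn, play

$$
\big(\text{start}\ (w\ \text{test}_b)^h\ \text{commit}\big)^{N_b},
$$

with one shift between consecutive stages. Then repeat commit forever.

By (4) and (5), the pass probabilities of the types in $J_b$ exceed all others in stage $b$ by a factor exponential in $h$. Given $\eta>0$, we can thus choose $h$ and $N_b$ so that types in $J_b$ pass at least once with probability at least $1-\eta$, and other types with probability at most $\eta$.

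Stage $b$ is followed by $b-2$ shifts. With probability at least $1-K\eta$, a type in $J_b$ therefore ends in role $b$, and this includes $b=0$. Its stored value is then $0$ forever. Letting $\eta\to0$ in Lemma 5 gives $\bar R_K=0$.

**No word is accepted.** Fix any finite word of register letters, of length $i$. If some trial passes and is immediately followed by commit, the first such trial determines the final role. That role is $2$ plus the number of later shifts, capped at $K-1$. Otherwise the role is $1$ if the word ends in a trial that passes, and $0$ if not.

The role is thus a nondecreasing function of the independent pass indicators. By (5), their probabilities are nondecreasing in $j$. Hence $\Pr(\text{role}\ge b\mid j)$ is nondecreasing in $j$, and $\theta_b(j)=\Pr(\text{role}=b\mid j)$ satisfies

$$
\sum_{j<m}|\theta_b(j+1)-\theta_b(j)|\le2 .
$$

Fix a value $c\le K-2$, and divide the types into consecutive groups of $K-1$. In each group, every role $b\ne1$ is stored as $c$ by exactly one type. The corresponding probabilities $\theta_b$ sum to at most one plus their variations within the group. Summing over groups gives

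$$
\Pr(R_i=c)\le\frac1{K-1}+\frac{2K}{m}.
$$

Value $K-1$ has probability at most $1/|Q|$, so it obeys the same bound. Lemma 5 now gives

$$
\bar R_K\ge-\Big(\frac L{L+1}\Big)^2\log\Big(\frac1{K-1}+\frac{2K}m\Big).
$$

This is at least $\log(K-1)-\epsilon$ for large $L$ and $m$, chosen from $K$ and $\epsilon$ alone. Distinguishing the two cases would decide emptiness. ∎

## C At most two codes

For any finite $K$, a finite automaton reading $F_1F_2\cdots$ can track the support of $(S_t,C_t)$. It rejects when two supported pairs share $(O_t,C_t)$ but require different action laws. Thus $K$ codes suffice on every horizon exactly when a cycle is reachable without rejection. This settles $K=1$, where the rate is $0$ or $\infty$.

**Lemma 6.** For $K=2$ and rational $\delta>0$, one can construct a finite automaton that reads $F_1\cdots F_t$ and outputs the law of $(S_t,C_t)$ within $\delta$, for every $t$.

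*Proof.* Choose $p$ so that $Q=P^p$ splits the recurrent states into closed classes, on each of which all entries are at least some $q>0$. Memorize a prefix long enough that the transient mass is below $\delta/2$, and discard that mass. Then read updates in groups of $p$, remembering any incomplete group. By linearity, we may treat each class separately.

Name the codes $\pm1$, and consider the row vectors $m(s)=\Pr(S=s)$ and $v(s)=\mathbb E[C\,\mathbf 1_{S=s}]$. Every map of $\{\pm1\}$ is a sign multiplication or a constant. A group therefore acts by

$$
m\mapsto mQ,\qquad v\mapsto vA+mD,\qquad |A|+|D|\le Q\ \text{entrywise},
$$

where $(A,D)$ ranges over a finite set. Since $Q^k$ converges at a computable rate, a capped counter tracks $m$.

Use the maximum absolute row sum as the matrix norm. Divide the groups into segments, ending a segment as soon as the product of its matrices $A$ has norm below one.

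*Unfinished segments have finite approximate descriptions.* Suppose $A_1\cdots A_k$ has norm one and $k\ge2$. In some row, every path then has its full $Q$-weight in absolute value, and paths with the same endpoint have the same sign. Because $Q$ is positive, these paths can visit every intermediate state. Consequently $D_2=\dots=D_k=0$ and

$$
A_2\cdots A_k=\Delta Q^{k-1}\Delta'
$$

for diagonal sign matrices $\Delta$ and $\Delta'$. The segment is described by $(A_1,D_1,\Delta,\Delta',k)$. Capping $k$ approximates its action within any chosen $\eta>0$.

*Finished segments contract uniformly.* If the next matrix is $A$, entry $(s,s')$ of the new product is

$$
\sum_{x,y}Q(s,x)\,Q^{k-1}(x,y)\,Q(y,s')\,\theta(s,x,y,s').
$$

The array $\theta$ has entries in $[-1,1]$ and depends only on $(A_1,\Delta,\Delta',A)$. Each coefficient of $\theta$ is at least $q^3$. The norm is one exactly when some $s$ makes $\theta(s,\cdot,\cdot,s')$ identically $1$ or identically $-1$ for each $s'$. This condition and the new signs do not depend on $k$, so the automaton can compute them. If the condition fails, the norm is at most $1-\gamma$ for a computable $\gamma>0$, since there are finitely many arrays. Decrease $\gamma$ to cover the finitely many segments of length one or two.

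The automaton stores the current segment's description and an estimate of $v$ at its start, rounded to a grid of mesh $\eta$. Each finished segment multiplies the $\ell_1$ error by at most $1-\gamma$ and adds $O(\eta)$, with a computable constant. For small $\eta$, the estimates therefore remain in a finite set and the error is always $O(\eta/\gamma)$. Choose $\eta$ to make it less than $\delta/2$. ∎

*Proof of Theorem 3.* Combine the automaton of Lemma 6 with the support automaton, and delete rejecting states. By uniform continuity, a small enough $\delta$ lets us give each remaining state a rational weight within $\epsilon$ of $H(C_t\mid O_t)$. Then $V_2(T)/T$ is within $\epsilon$ of the least mean weight of a $T$-step path. That mean converges to the least mean weight of a reachable cycle, which is computable. If there is no such cycle, $\bar R_2=\infty$. ∎
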